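\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MPR}{\mathrm{MPR}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{On the Collapse of Bitcoin Block Relay\\ in Sparse Random Networks of Small Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bitcoin expects miners to forward their competitors' blocks without payment. Maeda et al.\ showed, to first order in the delays, that forwarding lowers a miner's reward. We determine what this incentive does to a sparse network. We consider $n$ miners on an Erd\H{o}s--R\'enyi peer graph whose mean degree $d$ lies between $2$ and $O(\log n)$. Each miner decides whether to relay before seeing the graph and is paid its share of the longest chain. Relaying is free, and every path has latency at most a small constant fraction of the block interval, possibly zero. We prove that in every Nash equilibrium, pure or mixed, the fraction of blocks that enter the main chain is $O((a+n^{-1/3})\log^3 n)$ with high probability, where $a$ is the largest hashrate share. This holds under the first-seen, random, and last-generated rules. Hence, if $a=o(1/\log^3 n)$, almost all work is wasted, and an attacker with vanishing hashrate can reverse transactions. For such small miners, the collapse is prevented by altruistic relays, at a sharp threshold of $n/d$ of them. The exponent $1/3$ is optimal. With equal hashrates, zero latency, logarithmic degree, and the first-seen rule, profitable switches lead from full relay to the percolation threshold and stop there, at an expected main-chain fraction of $n^{-1/3+o(1)}$.
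\end{abstract}

\begin{IEEEkeywords}
Bitcoin, block relay, Nash equilibrium, percolation, price of stability
\end{IEEEkeywords}

\section{Introduction}

Bitcoin~\cite{nakamoto} is designed to be run by many independent miners, each connected to a few peers. Their hashrate adds up to a single chain because they pass on one another's blocks. The protocol pays for generating a block, but it pays nothing for passing one on.

Maeda, Sakurai, Nakai, and Shudo~\cite{maeda} showed that relaying is in fact penalized. In their first-order reward expressions, a miner gains whenever blocks travel more slowly between two other miners. They concluded that non-relay is an equilibrium of a restricted game in which all delays remain small.

That analysis cannot say how much harm the incentive does. As long as all delays are small, almost every block enters the main chain. In a sparse network, however, widespread non-relay makes most delays infinite. The network then splits into overlapping groups that race each other, and a miner may want to relay so that its own group wins. It is therefore conceivable that self-interest keeps most of the hashrate connected.

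We show that it does not. We study the choice between relaying and not relaying on a random peer graph, with payoffs given by the full longest-chain process. Miners choose before seeing the graph, its mean degree $d$ lies between $2$ and $O(\log n)$, and path latencies are small relative to the block interval. When the relayers form a giant component, one more relayer mainly admits more competitors to the winning chain. Rational miners therefore do not sustain a giant component.

\paragraph*{Contributions}
\begin{itemize}
\item We compare rewards in the exact mining process, without a first-order approximation, a triangle inequality, or a limit on fork size. This yields a criterion for relaying to be unprofitable on any random topology whose law is invariant under relabeling (Theorem~\ref{thm:incentive}).

\item We prove that, on an Erd\H{o}s--R\'enyi graph without altruists, every equilibrium puts only an $O((a+n^{-1/3})\log^3 n)$ fraction of the blocks into the main chain, where $a$ is the largest hashrate share. When $a=o(1/\log^3 n)$, the number of altruistic relays needed to avoid this has a sharp threshold at $n/d$ (Theorem~\ref{thm:collapse}).

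\item We prove that the exponent $1/3$ is attained for equal hashrates, zero latency, logarithmic degree, and the first-seen rule. In that setting, relaying is strictly profitable just below the percolation threshold. Improvement dynamics that start from full relay therefore end at the threshold (Theorem~\ref{thm:critical}).
\end{itemize}

\section{Bitcoin}

Every block names a parent, and its height is its distance from the genesis block. A miner works on a highest block that it knows. When several are tied, the first-seen rule picks the one that arrived first. The random rule~\cite{eyal} picks one at random, and the last-generated rule picks the youngest. As in~\cite{maeda}, a miner may give priority to its own block.

Only main-chain blocks are rewarded. Difficulty adjustment fixes their long-run number per unit time, so a miner's revenue is proportional to its share of the main chain. Security depends instead on how fast that chain grows for a given difficulty. An attacker whose private chain grows faster can reverse any transaction~\cite{sz,dembo}.

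\section{Related Work}

The closest work is~\cite{maeda}, from which we take the non-relay strategy, the payoff, and the three tie-breaking rules. It builds on the model of Sakurai and Shudo~\cite{sakurai}, which allows two blocks per round. Its first-seen formula also assumes a triangle inequality for delays, which can fail as soon as one miner stops relaying. Our Lemma~\ref{lem:fast} confirms its conclusion about relay delays without these assumptions. Our main results concern the regime in which delays are no longer small.

Decker and Wattenhofer~\cite{decker} related forks to propagation delay. Mao and Venkatakrishnan~\cite{mao} and Lu and Zhang~\cite{lu} found settings in which a miner gains from worse connectivity or slower publication. Babaioff et al.~\cite{babaioff} identified a disincentive to forward transactions and designed payments against it. We instead bound the chain growth of all equilibria of a block-relay game.

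Equilibria near a phase transition are known in other network games. Blume et al.~\cite{blume} found them in a model of contagious risk. Dasaratha~\cite{dasaratha} showed that firms choosing how openly to exchange ideas form a critical random network, and that public intermediaries can restore a well-connected one. Our results have the same qualitative form. Here, however, payoffs arise from a race between chains, and we also determine the exponent of the loss.

We use isolated blocks as cut points of the chain. This device comes from security proofs, where such blocks are called convergence opportunities or loners~\cite{pass,dembo}.

\section{Model}\label{sec:model}

\paragraph*{Network}
Let $V$ be a set of $n$ nodes with hashrate shares $\alpha_v\ge0$ that sum to one. Write $\alpha(U)=\sum_{v\in U}\alpha_v$ and $a=\max_v\alpha_v$. The nodes are joined by an undirected peer graph $G$. Every node sends its own blocks, with their ancestors, to all its neighbors. The nodes in a set $R$, the \emph{relayers}, also forward the blocks of others.

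Each simple path has a fixed latency. The delay $T_{uv}$ is the least latency of a path from $u$ to $v$ whose interior nodes lie in $R$. It is infinite if there is no such path, and $T_{vv}=0$. We write $u\sim v$ if $T_{uv}<\infty$, and we put $N(v)=\{u:u\sim v\}$.

The \emph{group} of a component $Q$ of the induced graph $G[R]$ is $Q\cup\partial Q$, where $\partial Q$ is the set of non-relayers adjacent to $Q$. Thus $u\sim v$ exactly when $u$ and $v$ are equal, are adjacent, or belong to a common group. For a relayer $v$, the set $N(v)$ is the group of its component.

\paragraph*{Mining}
The unit of time is the mean interval between generated blocks, so node $v$ generates blocks as a Poisson process of rate $\alpha_v$. A block generated by $v$ at time $t$ \emph{sees} a block generated by $u$ at time $s$ if $t>s+T_{uv}$. Every block sees the genesis block. The \emph{candidates} of a block are the highest blocks that it sees, and the tie-breaking rule selects its parent among them. Ancestors delivered together with a block are lower than that block, so they do not affect this choice.

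We allow the first-seen rule and every \emph{delay-blind} rule. The choice of a delay-blind rule depends only on the authors and generation times of the new block and its candidates, and on a fresh random coin. The random and last-generated rules are delay-blind.

A \emph{feasible chain} is a sequence of blocks in which each block sees the previous one. The height of a block is the length of the longest feasible chain ending at it. At a horizon $H$, the main chain consists of the earliest highest block and its ancestors. It is a longest feasible chain.

\paragraph*{Rewards}
Add a block by $v$ at a uniformly random time in $(0,H)$. Let $\sigma_v$ be the limit, as $H\to\infty$, of the probability that this block is on the main chain. All limits are taken along one sequence of horizons on which the finitely many quantities that we use converge. The results hold for any such sequence.

We use the Mecke equation~\cite{last} throughout. It says that the expected number of tuples of distinct blocks with a given property is the integral, over their times and authors, of the probability that the property holds after those blocks are added. In particular, $v$ contributes main-chain blocks at rate $\alpha_v\sigma_v$. We define
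\begin{equation}
g=\sum_v\alpha_v\sigma_v,\qquad \MPR(v)=\frac{\sigma_v}{g}-1 .
\end{equation}
The \emph{efficiency} $g$ is both the growth rate of the main chain and the fraction of all blocks that enter it. The reward share of $v$ is $\alpha_v(1+\MPR(v))$, so $\MPR$ is the mining profit rate of~\cite{maeda}. The efficiency is nondecreasing in $R$. Since $g\ge a\ge1/n$, we have $0\le\sigma_v/g\le n$.

\paragraph*{The relay game}
A possibly empty set $A$ of \emph{altruists} always relays. Every other node is a \emph{rational miner} with positive hashrate. Rational miners decide simultaneously, possibly at random, whether to relay. The graph $G$ is then drawn, and each miner's utility is its expected $\MPR$. For $i\notin R$, the gain from relaying is
\begin{equation}
\Phi_i(R)=\E\bigl[\MPR(i;R\cup\{i\})-\MPR(i;R)\bigr].
\end{equation}

\section{Analytical Bounds for Mining Rewards}\label{sec:bounds}

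This section states three estimates for a fixed network. Their proofs are in the appendix. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in this section and in Theorem~\ref{thm:incentive}.

\subsection{Assumptions}

\paragraph*{Cond.~A: Fast paths}
Every path has latency at most $\delta$, where $\delta\in(0,1/4]$ is an absolute constant fixed in the proof of Lemma~\ref{lem:fast}.

We assume Cond.~A throughout. It includes zero latency, and it holds for any given link latencies once the block interval is long enough.

\paragraph*{Cond.~B: A sparse random network of small miners}
Each pair of nodes is linked independently with probability $q=d/n$, where $2\le d\le B\log n$ for a constant $B$. Moreover,
\begin{equation}
\eps_n:=(a+n^{-1/3})\log^3 n\le \tfrac14 .
\end{equation}

We assume Cond.~B only where stated. In those statements $n$ is sufficiently large, and constants may depend on $B$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the other parameters.

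\subsection{Reward Bounds}

For $K\subseteq V$, a \emph{$K$-block} is a block whose author is in $K$. The \emph{$K$-system} is the mining process with all other blocks deleted. Its quantities are written $\sigma^K_v$ and $g^K$.

The first lemma shows that a miner in a connected set loses both from new competitors and from shorter delays between the others.

\begin{lemma}\label{lem:fast}
Let $i\in K\subseteq K'$ with $\alpha(K)>0$. Let $T$ and $T'$ be delay matrices on $K$ and $K'$ with entries at most $\delta$. Suppose that $T'\le T$ on $K\times K$, with equality in row $i$ and column $i$. Put
\[
\eta=\alpha(K'\setminus K),\qquad
\Delta=\sum_{j,k\in K}\alpha_j\alpha_k(T_{jk}-T'_{jk}).
\]
Then the $K$-system under $T$ and the $K'$-system under $T'$ satisfy
\[
\frac{\sigma_i^K}{g^K}-\frac{\sigma_i^{K'}}{g^{K'}}\ge\frac{\eta+\Delta}{2\alpha(K')^2}.
\]
\end{lemma}

Miners outside a connected set can still influence its chain. They learn of the chain when a member that reaches them generates a block, and they may extend it and pass it back. To measure this effect, let $K$ be a set with finite mutual delays and mass $\kappa=\alpha(K)>0$. For $b\in K$, define
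\begin{equation}
\eta_b=\alpha(N(b)\setminus K),\qquad
\bar\eta=\frac1\kappa\sum_{b\in K}\alpha_b\eta_b .
\end{equation}
For $v\notin K$, define
\begin{equation}\label{eq:psi}
\psi_v=\sum_{j\ge1}\ \sum_{v\sim v_1\sim\dots\sim v_j}\ \prod_{l=1}^{j}\frac{22\,\alpha_{v_l}}{\kappa},
\end{equation}
where the walks satisfy $v_1,\dots,v_{j-1}\notin K$ and $v_j\in K$.

\begin{lemma}\label{lem:outside}
There is an absolute constant $\theta_0>0$ such that the following holds. If $\theta\le\theta_0$ and $\alpha(N(v))\le\theta\kappa$ for every $v\notin K$, then
\begin{align}
|\sigma_b-\sigma_b^K|&\le C\theta(\eta_b+\bar\eta)/\kappa &&(b\in K),\label{eq:in}\\
\sigma_v&\le C\theta\psi_v &&(v\notin K),\label{eq:out}\\
e^{-2\delta}\kappa\le g^K&\le g\le g^K+C\theta\bar\eta .\label{eq:growth}
\end{align}
\end{lemma}

The last lemma is a first-moment bound.

\begin{lemma}\label{lem:count}
Let $\mathcal F$ be a family of author sequences. Suppose that for every $k$, the sum of $\alpha_{v_1}\cdots\alpha_{v_k}$ over its members of length $k$ is at most $C_0X^k$. Then the longest time-ordered sequence of blocks in $(0,H)$ whose author sequence is in $\mathcal F$ has expected length at most $(eX+o(1))H$ as $H\to\infty$. In particular, $g\le e\max_v\alpha(N(v))$.
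\end{lemma}

\section{Incentives for Block Relay}

Let $R$ be nonempty, and let $K$ now be the group of the largest component of $G[R]$, with ties between components broken by least label. We call $K$ \emph{$\theta$-dominant} if $a$, every $\eta_b$ with $b\in K$, and every $\alpha(N(v))$ with $v\notin K$ are at most $\theta\kappa$.

A miner $i\in K$ that starts to relay brings hashrate $\eta_i$ into $K$. This causes a small loss, which could be outweighed by the error terms in Lemma~\ref{lem:outside}, or by a gain on those graphs in which $i\notin K$. We control both by exchanging $i$ with another non-relayer. The exchange shows that each is, on average, a small multiple of the loss itself.

\begin{theorem}\label{thm:incentive}
There is an absolute constant $\theta>0$ with the following property. Assume Cond.~A, and let the law of $G$ be invariant under permutations of $V$. Under the first-seen rule or any delay-blind rule, for every nonempty $R$ and every $i\notin R$,
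\[
\Phi_i(R)\le-\tfrac1{16}\E\bigl[\eta_i\one_{i\in K}\bigr]+3np,
\]
where $p$ is the probability that $K$ is not $\theta$-dominant.
\end{theorem}

\begin{proof}
Let $\mathcal G\subseteq\mathcal G'$ be the events that $K$ is $\theta$-dominant and $3\theta$-dominant. Put
\[
Y=\one_{\mathcal G'}\one_{i\in K}\,\eta_i/\kappa^2 .
\]
For $\theta\le1/3$, on $\mathcal G'$ we have $\eta_i\le\kappa$ and $\kappa\ge a\ge1/n$. Hence $Y\le n$.

Let $D$ be the change in $\MPR(i)$ when $i$ starts to relay, and use primes for quantities after the change. Delays do not increase, and delays to and from $i$ are unchanged. Also, $u\sim'v$ holds exactly when $u\sim v$ or $u,v\in N(i)$.

\emph{Case 1: $\mathcal G$ holds and $i\in K$.}
The set $K'=N(i)$ is a group after the change, and its mass is $\kappa+\eta_i\le2\kappa$. Every node $v\notin K'$ has $N'(v)=N(v)$. So Lemma~\ref{lem:outside} applies to $K$ before the change and to $K'$ after it. In the second application, $\eta_i'=0$ and $\bar\eta'\le\bar\eta+\theta\eta_i$.

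By \eqref{eq:in} and \eqref{eq:growth}, replacing the two processes by the $K$-system and the $K'$-system changes $D$ by at most $C\theta(\eta_i+\bar\eta)/\kappa^2$. Lemma~\ref{lem:fast} then gives
\begin{equation}\label{eq:case1}
D\le\frac{-\eta_i/8+C\theta(\eta_i+\bar\eta)}{\kappa^2}.
\end{equation}

\emph{Case 2: $\mathcal G$ holds and $i\notin K$.}
For $v\notin K$, we have $\alpha(N'(v))\le\alpha(N(v))+\alpha(N(i))\le2\theta\kappa$. Lemma~\ref{lem:outside} therefore applies to $K$ after the change, and $D\le\sigma_i'/g'\le C\theta\psi_i'/\kappa$.

Let $\psi_i^\circ$ be the part of $\psi_i$ that comes from walks that never return to $i$. In a walk counted by $\psi_i'$, let $v_l$, with $l\ge1$, be the last node in $N(i)$. The later steps were available before the change. None of $v_l,\dots,v_j$ equals $i$, because $v_j\in K$ and a successor of $i$ lies in $N(i)$. Thus $i,v_l,\dots,v_j$ is counted by $\psi_i^\circ$. The omitted prefixes $v_1,\dots,v_{l-1}$ have total weight at most $\sum_{l\ge1}(44\theta)^{l-1}\le2$. Hence
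\begin{equation}\label{eq:case2}
D\le C\theta\psi_i^\circ/\kappa .
\end{equation}

\emph{First exchange.}
For $b\notin R$, transposing $i$ and $b$ in the graph preserves both $G[R]$ and the law of $G$. It changes the mass of any transposed set by at most $a$, so it maps $\mathcal G$ into $\mathcal G'$. If $i,b\in K$, it preserves $K$ and turns $\eta_b$ into $\eta_i$. Therefore
\[
\E\Bigl[\one_{\mathcal G}\one_{i,b\in K}\frac{\alpha_b\eta_b}{\kappa^3}\Bigr]
\le\E\Bigl[\one_{\mathcal G'}\one_{i,b\in K}\frac{\alpha_b\eta_i}{\kappa^3}\Bigr].
\]
Relayers in $K$ have $\eta_b=0$. Summing over $b\notin R$ gives
\begin{equation}\label{eq:swap1}
\E\bigl[\one_{\mathcal G}\one_{i\in K}\,\bar\eta/\kappa^2\bigr]\le\E Y .
\end{equation}

\emph{Second exchange.}
A walk counted by $\psi_i^\circ$ ends at a node $b\in K$. This node is not a relayer, since $N(b)\not\subseteq K$. The interior of the walk avoids $i$ and $b$.

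Transpose $i$ and $b$, and reverse the walk. In the new graph $i\in K$, and the walk starts at $i$, takes all its $j$ steps to nodes outside $K$, and ends at $b$. Its product of hashrates is unchanged, while $\kappa$ changes by a factor of at most two. On $\mathcal G'$, the first step has total mass $\eta_i$, and each later step has total mass at most $3\theta\kappa$. Summing over $b$ gives
\begin{equation}\label{eq:swap2}
\E\Bigl[\one_{\mathcal G}\one_{i\notin K}\frac{\psi_i^\circ}{\kappa}\Bigr]
\le88\sum_{j\ge1}(132\theta)^{j-1}\,\E Y\le C\,\E Y .
\end{equation}

Outside $\mathcal G$ we use $D\le n$. Combining \eqref{eq:case1}--\eqref{eq:swap2}, we obtain
\[
\Phi_i(R)\le-\tfrac18(\E Y-np)+C\theta\,\E Y+np .
\]
Choose $\theta$ small enough for the preceding steps and so that $C\theta\le1/16$. The claim follows from $\E Y\ge\E[\eta_i\one_{i\in K}]-p$.
\end{proof}

Under Cond.~B, the graph $G[R]$ has its percolation threshold at $q|R|=1$. The next lemma, proved in the appendix, shows that dominance begins just above it.

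\begin{lemma}\label{lem:graph}
Assume Cond.~B and $q|R|\ge1+\eps_n$. Put $\eps=\min\{q|R|-1,1\}$. For every fixed $\theta>0$, w.o.p.\ $K$ is $\theta$-dominant and $c\eps\le\kappa\le C\eps$. Moreover, $\E[\eta_i\one_{i\in K}]\ge n^{-2B-3}$ for every $i\notin R$.
\end{lemma}

Substituting these bounds into Theorem~\ref{thm:incentive} gives the following.

\begin{corollary}\label{cor:loss}
Assume Conds.~A and~B. If $q|R|\ge1+\eps_n$ and $i\notin R$, then $\Phi_i(R)\le-n^{-2B-4}$.
\end{corollary}

\section{Strategic Block Relay}

\subsection{Efficiency of All Equilibria}

We can now prove the main result. Probabilities refer to the graph and to the miners' randomization.

\begin{theorem}\label{thm:collapse}
Assume Conds.~A and~B, with the first-seen rule or any delay-blind rule.
\begin{enumerate}
\item[(a)] Suppose that $|A|<(1+\eps_n)n/d$. In every Nash equilibrium, pure or mixed, the expected number of relayers is less than $(1+2\eps_n)n/d$, and w.o.p.
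\[
g\le C\,(a+n^{-1/3})\log^3 n .
\]
\item[(b)] Suppose that $|A|\ge(1+\eps_n)n/d$. Then not relaying is strictly dominant for every rational miner. In the unique equilibrium, w.o.p.
\[
g\ge c\min\{d|A|/n-1,\,1\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Corollary~\ref{cor:loss}, Lemma~\ref{lem:graph}, and \eqref{eq:growth}.

For (a), suppose that the expected number of relayers is at least $(1+2\eps_n)/q$. This exceeds $|A|$, so some rational miner $i$ relays with positive probability. The miners randomize independently. By Chernoff's bound, at least $(1+\eps_n)/q$ other nodes relay, except with probability $\exp(-c\eps_n^2/q)=n^{-\omega(1)}$. By Corollary~\ref{cor:loss}, the expected gain of $i$ from relaying is at most
\[
-\tfrac12n^{-2B-4}+n\cdot n^{-\omega(1)}<0 .
\]
This contradicts the equilibrium condition.

Chernoff's bound now gives $|R|\le(1+3\eps_n)/q$ w.o.p. Fix such a set $R$, and enlarge it to size $\lfloor(1+3\eps_n)/q\rfloor\le n$. This only enlarges the sets $N(v)$. By Lemma~\ref{lem:graph}, w.o.p.\ they all have mass at most $C\eps_n$. Lemma~\ref{lem:count} completes the proof.
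\end{proof}

The proof uses the utilities only to show that relaying is the worse action. The theorem therefore remains true if relaying also has a nonnegative cost.

\subsection{Convergence to the Percolation Threshold}

We next show that the exponent $1/3$ cannot be improved. By the \emph{symmetric setting}, we mean Cond.~B with $\alpha_v=1/n$, $A=\emptyset$, zero latency, the first-seen rule, and $\log n\le d\le B\log n$. The key fact, proved in the appendix, is that relayers earn more than their hashrate share just below the threshold.

\begin{lemma}\label{lem:sub}
In the symmetric setting, let $\eps=n^{-1/3}\log n$ and $m_0=\lfloor(1-\eps)/q\rfloor$. If $|R|=m\in\{m_0,m_0+1\}$, then the expected total reward share of the relayers exceeds $m/n$. Moreover, $\E g\ge cd/(\eps^2n)$.
\end{lemma}

\begin{theorem}\label{thm:critical}
In the symmetric setting, start with every miner relaying. Let miners switch actions one at a time, in any order, for as long as some switch strictly increases the utility of the miner making it. The process ends at a pure Nash equilibrium with $|q|R|-1|\le2\eps_n$ and
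\[
\frac{c\,n^{-1/3}}{\log n}\le\E g\le C\,n^{-1/3}\log^3 n .
\]
Consequently, the best equilibrium has expected efficiency $n^{-1/3+o(1)}$.
\end{theorem}

\begin{proof}
By symmetry, $\Phi_i(R)$ is a function $\Phi(|R|)$. Each profitable switch increases $\sum_{k<|R|}\Phi(k)$, so the process ends at a pure equilibrium.

Lemma~\ref{lem:sub} shows that each of $m_0+1$ relayers has expected reward share greater than $1/n$. It also shows that, when there are $m_0$ relayers, each non-relayer has expected share less than $1/n$. Hence $\Phi(m_0)>0$, and the number of relayers never falls below $m_0+1$.

The lower bounds now follow from Lemma~\ref{lem:sub} and the monotonicity of $g$ in $R$. The upper bounds follow from Theorem~\ref{thm:collapse}(a).
\end{proof}

\section{Design Implications}

\paragraph*{Security}
The height of the main chain is subadditive in time, so it grows at rate $g$ almost surely. An outside attacker with more than $g$ times the miners' total hashrate therefore overtakes it from any depth. In the setting of Theorem~\ref{thm:collapse}(a), a fraction $C\eps_n$ of that hashrate suffices.

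The loss is caused by incentives alone. In the symmetric setting with $d\ge2\log n$, the graph is connected with high probability, and full relay then gives $g=1$. The price of stability for chain growth is thus $n^{1/3+o(1)}$.

\paragraph*{Tie-breaking rules and the block interval}
The three rules compared in~\cite{maeda} differ in their first-order incentives, but all are subject to Theorem~\ref{thm:collapse}. Faster links and a longer block interval do not remove the loss either, because the theorem holds down to zero latency.

\paragraph*{Altruistic relays}
Suppose that $\eps_n\to0$, and fix $\gamma>0$. With $(1+\gamma)n/d$ altruists, the equilibrium efficiency is bounded away from zero. With $n/d$ or fewer, it tends to zero. Rational miners thus do not make up a shortfall of altruists in any useful way. The altruists need no hashrate, so the result gives a quantitative role to non-mining full nodes. A larger degree reduces the number required in inverse proportion.

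\section{Limitations}

First, the results are asymptotic and concern small miners. They give no useful bound for present-day Bitcoin, where a few directly connected pools hold most of the hashrate. We have not optimized the constants or the logarithmic factors.

Second, as in~\cite{maeda}, the relay decision is binary and is made once. Miners do not observe the graph, create links, relay selectively, or punish their neighbors. Larger strategy spaces may have better equilibria.

Third, we study exact equilibria. A single miner may gain very little from not relaying, so miners who ignore small gains may continue to relay.

Fourth, the matching lower bound is proved only in the symmetric setting. Even there, we do not exclude further equilibria below the threshold. Theorem~\ref{thm:collapse} covers any that exist.

\section{Conclusion}

We followed the relay disincentive of~\cite{maeda} to its equilibrium consequences. On a fast, sparse random network of small miners, rational relaying does not carry the network beyond the immediate vicinity of its percolation threshold. Without enough altruists, almost all blocks are then stale. In the symmetric setting, the best equilibrium retains a fraction $n^{-1/3+o(1)}$ of the work, and profitable switches from full relay lead to an equilibrium of that order.

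\appendices

\section{Derivation of the Reward Bounds}

We write $t_x$ for the generation time of a block $x$. When two systems are compared, they use the same blocks and coins.

\subsection{Loners}

Let $K$ have mutual delays at most $\delta$ and mass $\kappa>0$. Multiply time by $\kappa$. Then $K$ generates blocks at rate one, node $v$ has rate $\alpha_v/\kappa$, and the finite delays are still at most $\delta$.

A \emph{loner} is a $K$-block with no other $K$-block within time $\delta$ of it. A loner sees all earlier $K$-blocks and is seen by all later ones. In the $K$-system, it is therefore higher than all earlier blocks and lies on every longest feasible chain. In particular, $\sigma_b^K\ge e^{-2\delta}$ for every $b\in K$.

Suppose that $j$ extra $K$-blocks are added at fixed times. For any interval $I\subseteq(0,H)$ of length $s$,
\begin{equation}\label{eq:loner}
\Pr[I\text{ contains at most }r\text{ loners}]\le2^{r+j+1}e^{-s/11}.
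\end{equation}
To see this, take $\lfloor s\rfloor$ disjoint unit cells in $I$. Call a cell good if it contains exactly one original $K$-block and that block lies in its middle half. Cells are good independently with probability $1/(2e)$. A good cell with no added block contains a loner. The number $Z$ of good cells satisfies
\[
\E\,2^{-Z}=\bigl(1-\tfrac1{4e}\bigr)^{\lfloor s\rfloor}\le2e^{-s/11}.
\]
Markov's inequality for the event $Z\le r+j$ gives \eqref{eq:loner}.

\subsection{Proof of Lemma~\ref{lem:fast}}

Rescale time and define loners with respect to $K'$. This divides $\eta$, $\Delta$, and both growth rates by $\alpha(K')$. We may therefore assume $\alpha(K')=1$. Write $\sigma,g$ and $\sigma',g'$ for the quantities of the two systems.

\emph{Growth rates.}
Consider two kinds of configuration. The first is a block by $K'\setminus K$. The second is a pair of $K$-blocks in which the later sees the earlier under $T'$ but not under $T$. They occur at rates $\eta$ and $\Delta$. With probability at least $e^{-3\delta}$, a configuration is isolated, meaning that no other block lies within $\delta$ of it.

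A longest chain of the $K$-system misses at least one block of each isolated configuration. Inserting all the missing blocks gives a feasible chain of the $K'$-system. Hence
\begin{equation}\label{eq:gdiff}
g'-g\ge e^{-3\delta}(\eta+\Delta).
\end{equation}

\emph{Survival probabilities.}
Add a block $z$ by $i$. Let $w$ and $w'$ be the nearest loners strictly before and after $z$. They exist with probability tending to one as $H\to\infty$. A \emph{defect} is one of the following:
\begin{enumerate}
\item a block by $K'\setminus K$;
\item a pair $(x,x')$ of $K$-blocks such that $x'$ sees $x$ under $T'$ but not under $T$;
\item a triple $(x,x',y)$ of distinct $K$-blocks other than $z$ such that $x$ and $x'$ reach the author of $y$ in different orders under $T$ and $T'$.
\end{enumerate}
No defect contains $z$, since the delays of $i$ are the same in both systems.

Suppose that $[t_w,t_{w'}]$ contains no defect. Then $w$ and $w'$ lie on both main chains, and each block in $(t_w,t_{w'}]$ has the same candidates in both systems. A delay-blind rule selects the same parents.

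Under the first-seen rule, $z$ selects the same parent. For any other block, the candidates other than $z$ arrive in the same order in both systems. They arrive no earlier under $T$ than under $T'$, while the arrival time of $z$ is unchanged. So each block either has the same parent in both systems or has parent $z$ under $T$. Tracing back from $w'$ shows that if $z$ is on the main chain of the $K'$-system, it is also on that of the $K$-system.

Thus $z$ can survive in the $K'$-system alone only if $[t_w,t_{w'}]$ contains a defect. There must also be another $K$-block $x^*$ within $\delta$ of $z$, since otherwise $z$ survives in the $K$-system. The smallest interval containing $z$ and the defect then contains at most two loners. If its length is $s$, this has probability at most $Ce^{-s/11}$ by \eqref{eq:loner}, after the defect and $x^*$ are added.

We integrate this bound with the Mecke equation. Defects of the first two types have intensities $\eta\,dt_x$ and $\Delta\,dt_x$. For the third type, let the authors of $x,x',y$ be $j,j',k$. Given $t_x$, the possible values of $t_{x'}$ form an interval of length at most
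\[
(T_{jk}-T'_{jk})+(T_{j'k}-T'_{j'k}).
\]
So the third type has intensity at most $2\Delta\,dt_x\,dt_y$. In the last two types, $|t_x-t_{x'}|\le\delta$.

The integral of $e^{-s/11}$ over the one or two free times is bounded. If $x^*$ is not part of the defect, integrating over it gives a further factor of at most $2\delta$. If it is part of the defect, one free time is confined to within $2\delta$ of $t_z$, which gives a factor $C\delta$. Therefore
\begin{equation}\label{eq:sdiff}
\sigma'-\sigma\le C\delta(\eta+\Delta).
\end{equation}

Since $\sigma\ge e^{-2\delta}$ and $g\le1$, \eqref{eq:gdiff} and \eqref{eq:sdiff} give
\begin{align*}
\frac\sigma g-\frac{\sigma'}{g'}
&=\frac1{g'}\Bigl(\frac{\sigma(g'-g)}{g}-(\sigma'-\sigma)\Bigr)\\
&\ge\frac{(e^{-5\delta}-C\delta)(\eta+\Delta)}{g'} .
\end{align*}
The constant $C$ does not depend on $\delta\le1/4$. We fix $\delta$ so that $e^{-5\delta}-C\delta\ge1/2$. The lemma follows from $g'\le1$.\hfill$\square$

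\subsection{Proof of Lemma~\ref{lem:outside}}

Rescale time and define loners with respect to $K$. An \emph{excursion of order $k\ge1$} is a feasible chain $x_0,\dots,x_{k+1}$ whose two ends are $K$-blocks and whose interior blocks are not. It is \emph{competitive} if at most $k$ loners lie strictly between its ends. Every excursion that forms a segment of a longest feasible chain is competitive. Otherwise, replacing its interior by those loners would lengthen the chain.

To cover the two ends of a longest chain, we also allow an excursion to start at the genesis block, or to end at a fictitious block at time $H$ that sees everything. In the estimates below, such an excursion forces $s\ge\min\{t_z,H-t_z\}$. Splitting off a factor $e^{-s/22}$ and summing in the same way shows that these excursions contribute $o(1)$ as $H\to\infty$. We omit them from now on.

\emph{Proof of \eqref{eq:in}.}
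Add a block $z$ by $b\in K$, and let $w,w'$ be the nearest loners strictly before and after it. Call $z$ \emph{touched} if the open time span of some competitive excursion meets $(t_w,t_{w'})$.

Suppose that $z$ is not touched. A longest chain cannot skip $w$ by a step between two $K$-blocks, because $w$ could be inserted. It cannot skip $w$ by an excursion either, because that excursion would touch $z$. The same holds for $w'$. Hence every longest chain contains $w$ and $w'$, and it has only $K$-blocks between them.

Let $y$ be a main-chain block in $(t_w,t_{w'}]$. Any longest chain ending at $y$ extends along the main chain to a longest chain overall. So the candidates of $y$ are exactly the penultimate blocks of the longest feasible chains of $K$-blocks from $w$ to $y$. The same description holds in the $K$-system. Tracing back from $w'$, the two main chains therefore agree between $w$ and $w'$. It follows that $|\sigma_b-\sigma_b^K|$ is at most the probability that $z$ is touched.

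If an excursion of order $k$ touches $z$, the smallest interval containing both has at most $k+3$ loners. These are at most $k$ strictly inside the excursion, its two ends, and $z$. If this interval has length $s$, \eqref{eq:loner} bounds the probability by $2^{k+7}e^{-s/11}$. There are at most $k+3$ positions for $z$ among the ordered times, and each gap between successive times integrates to at most $11$. The integral over the times is thus at most $C^k$.

It remains to sum the products of the rates $\alpha_v/\kappa$ over the authors. Each step that leaves a node outside $K$ contributes at most $\theta$. The sum is therefore at most $\theta^k\bar\eta/\kappa$ if $z$ is not an end of the excursion, and at most $2\theta^k\eta_b/\kappa$ if it is. For small $\theta_0$, summing over $k\ge1$ proves \eqref{eq:in}.

\emph{Proof of \eqref{eq:out}.}
A block $z$ by $v\notin K$ can be on the main chain only as an interior block of a competitive excursion. Suppose that the excursion has $j$ steps before $z$ and $j'$ steps after it, so that its order is $j+j'-1$. If its duration is $s$, \eqref{eq:loner} gives probability at most $4\cdot2^{j+j'}e^{-s/11}$. Integrating over the $j+j'$ gaps and summing over the authors gives $\sigma_v\le4\psi_v^2$. Finally, $\psi_v\le\sum_{j\ge1}(22\theta)^j\le44\theta$.

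\emph{Proof of \eqref{eq:growth}.}
Return to the original time scale. The first inequality follows from $\sigma_b^K\ge e^{-2\delta}$. The second holds because deleting blocks cannot lengthen a longest chain. Reversing the walks in \eqref{eq:psi} gives
\[
\sum_{v\notin K}\alpha_v\psi_v\le22\,\bar\eta\sum_{j\ge1}(22\theta)^{j-1}\le44\,\bar\eta .
\]
The last inequality now follows by substituting \eqref{eq:in} and \eqref{eq:out} into $g=\sum_v\alpha_v\sigma_v$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:count}}

The expected number of qualifying sequences of $k$ blocks is at most $C_0(XH)^k/k!\le C_0(eXH/k)^k$. For any fixed $\gamma>0$, this is at most $C_0(1+\gamma)^{-k}$ once $k\ge(1+\gamma)eXH$. The expected maximum length is therefore at most $(1+\gamma)eXH+O(1)$. For the last claim, take $\mathcal F$ to be the family of all walks $v_1\sim\dots\sim v_k$.\hfill$\square$

\section{Derivation of the Random-Network Bounds}

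\subsection{Proof of Lemma~\ref{lem:graph}}

Put $m=|R|$, $\lambda=qm$, and $\ell=\log^{5/4}n$. Let $L_1\ge L_2$ be the two largest component sizes of $G[R]$. Let $\rho$ be the positive solution of $\rho=1-e^{-\lambda\rho}$, so that $\rho=\Theta(\eps)$.

We use the following tail bounds of Bollob\'as and Riordan~\cite{br}. Suppose that $\lambda>1$ is bounded and $(\lambda-1)^3m\to\infty$. Then, for every fixed $\gamma>0$,
\[
\Pr[|L_1-\rho m|\ge\gamma\rho m]\le e^{-\Omega((\lambda-1)^3m)} .
\]
If in addition $(\lambda-1)^2L\to\infty$ and $L=O((\lambda-1)m)$, then
\[
\Pr[L_2>L]\le O(m)\,e^{-\Omega((\lambda-1)^2L)} .
\]
In our case, $\eps^3m\ge(\log^9n)/d$. So for $\lambda\le8$, w.o.p.
\begin{equation}\label{eq:sizes}
c\eps m\le L_1\le C\eps m,\qquad L_2\le\ell/\eps^2 .
\end{equation}
For $\lambda>8$, we have $\eps=1$, and the bounds on $L_1$ follow by monotonicity in the edge probability. The expected number of components of size $k\le m/2$ is at most
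\[
\binom mk k^{k-2}q^{k-1}e^{-\lambda k/2}
\le\frac{(\lambda e^{1-\lambda/2})^k}{q}\le n2^{-k}.
\]
Since $L_2\le m/2$, \eqref{eq:sizes} holds w.o.p.\ in this case too.

Condition on the component sizes, listing components of equal size in random order. A component of size $s$ is then a uniform $s$-subset of $R$. Each non-relayer joins its group independently with probability $1-(1-q)^s$. The mass of the group has mean
\[
\mu_s=\alpha(R)\frac sm+(1-\alpha(R))\bigl(1-(1-q)^s\bigr)\le qs .
\]
Every summand is at most $a$, and Chernoff's bounds also apply to sampling without replacement~\cite{hoeffding}. Hence, w.o.p., every group has mass between $\mu_s/2-a\ell$ and $2\mu_s+a\ell$.

For the largest component, $\mu_s=\Theta(\eps)$, while $a\ell=o(\eps)$. This gives $c\eps\le\kappa\le C\eps$. Every other group has mass at most $2q\ell/\eps^2+a\ell$.

W.o.p.\ all degrees in $G$ are at most $\ell$. Each set $N(v)$ with $v\notin K$, and each set $N(b)\setminus K$ with $b\in K$, is then covered by $\ell+1$ nodes and at most $\ell$ of the other groups. Its mass is
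\[
O(a\ell^2+q\ell^2/\eps^2)=o(\eps),
\]
because $\eps\ge\eps_n$. This proves dominance.

For the last claim, fix $v\ne i$. The probability that $i$ is the only neighbor of $v$ is $q(1-q)^{n-2}\ge n^{-2B-1}$. Also, $L_1\ge2$ w.o.p. When both events hold, $v\in N(i)\setminus K$. Neither event involves the links between $i$ and $R\setminus\{v\}$, so $i\in K$ with conditional probability at least $q$. Summing over $v$ gives
\[
\E[\eta_i\one_{i\in K}]\ge(1-a)\,q\,\bigl(n^{-2B-1}-n^{-\omega(1)}\bigr)\ge n^{-2B-3}.
\]
This completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sub}}

Write $qm=1-\eps'$, so that $\eps'=(1+o(1))\eps$. Let $L$ be the largest component size of $G[R]$, and put $S=q\sum_Q|Q|^2$, where $Q$ ranges over its components. Comparison with a subcritical branching process gives $\E S\le1/\eps'$.

The idea is that the main chain stays in one group for long stretches. Within a group, relayers are slightly overrepresented, by a factor of about $1+\eps$. We show that changes of group are too rare to offset this.

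\emph{Step 1: A large component exists.}
Fix a constant $W$, and let $s=\lceil W/\eps^2\rceil$. We claim that $L\ge s$ w.o.p.

Explore $G[R]$ one vertex at a time, as in~\cite{aldous}. Consider the walk whose increment is the number of newly found neighbors minus one. A component is completed exactly when this walk reaches a new strict minimum.

Note that $\eps^3m\ge c\log^2n$, so $s=o(\eps m)$. If $L<s$, then at least $(1-2\eps)m$ vertices remain unseen throughout the first $\eps m$ steps. We can couple the walk so that, on this event, these increments dominate independent variables $\xi_t-1$ with $\xi_t\sim\mathrm{Bin}(\lfloor(1-2\eps)m\rfloor,q)$. These variables have mean $-(3+o(1))\eps$, variance $1+o(1)$, and bounded fourth moments.

Divide the steps into windows of length $2s$. By the invariance principle, a window has probability at least $c_W>0$ that its partial sums of $\xi_t-1$ are nonnegative throughout its second half. No component is completed during such a half, which contradicts $L<s$. The windows are independent, and there are at least $c(\log^2n)/W$ of them. The claim follows.

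\emph{Step 2: Most non-relayer blocks are matched by relayer blocks.}
For each component $Q$, put $\mu_Q=(n-m)q|Q|$. Call the first $\lfloor\mu_Q\rfloor$ members of $\partial Q$, or all of them if there are fewer, \emph{regular for $Q$}. Call the others \emph{excess for $Q$}.

Assign a \emph{medium} to each step between consecutive main-chain blocks. It is the first component, in a fixed order, whose group contains both authors. If there is none, the medium is a symbol $*$. In that case the authors are equal or adjacent non-relayers.

Ignore the two end blocks of the main chain. Both steps at a relayer's block have that relayer's component as their medium. A non-relayer's block is \emph{plain} if both its steps have the same medium $Q$ and its author is regular for $Q$. Otherwise it is \emph{marked}. Let $\nu_R,\nu_P,\nu_M$ be the rates of relayer, plain, and marked blocks on the main chain, so that $g=\nu_R+\nu_P+\nu_M$.

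With zero latency and the first-seen rule, every block selects its earliest candidate. The main chain is therefore the longest feasible chain whose generation times, read backwards, are lexicographically least.

Take a plain block with author $b$ and medium $Q$, and change its author to any $v\in Q$. Since $N(v)\subseteq N(b)$, this creates no new feasible chain. The main chain remains feasible, because the authors of both neighboring blocks are in the group of $Q$. It thus remains the main chain. By the Mecke equation, plain blocks with author $b$ and medium $Q$ have rate at most $\sigma_v/n$.

Averaging over $v\in Q$, and summing over $b$ and $Q$, gives $\nu_P\le(n-m)q\,\nu_R$. Since $1+(n-m)q=d+\eps'$, we obtain
\begin{equation}\label{eq:share}
\frac{\nu_R}{g}\ge\frac{1-\nu_M/g}{d+\eps'} .
\end{equation}

\emph{Step 3: Marked blocks are rare.}
Give the media the weights $\phi(Q)=|Q|+\sqrt L$ and $\phi(*)=\sqrt L$. Condition on $G[R]$, and suppose that $L\ge s$. With conditional probability at least $1-1/n$, the following hold.
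\begin{enumerate}
\item[(i)] Every non-relayer has at most $Cd$ non-relaying neighbors.
\item[(ii)] Every $Q$ has at most $Cd\sqrt{|Q|}$ excess nodes, so $|\partial Q|\le Cd|Q|$. The largest component has $|\partial Q|\ge dL/8$.
\item[(iii)] For every $Q$,
\[
\sum_{b\in\partial Q}\ \sum_{\substack{Q'\ne Q\\ b\in\partial Q'}}\phi(Q')\le Cd|Q|(S+\sqrt L)+CdL .
\]
\item[(iv)] For every non-relayer $b$, with $b'$ ranging over $b$ and its non-relaying neighbors,
\[
\sum_{b'}\ \sum_{Q':\,b'\in\partial Q'}\phi(Q')\le Cd(S+\sqrt L)+CdL .
\]
\end{enumerate}
All four follow from Bernstein's inequality, a union bound, and $d\ge\log n$. For (ii), $|\partial Q|$ is binomial with mean between $d|Q|/4$ and $\mu_Q$. For (iii) and (iv), condition first on the range of the outer sum. The remaining membership events are independent, each summand is at most $2L$, and each inner sum has mean at most $\sum_{Q'}q|Q'|\phi(Q')\le S+\sqrt L$.

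Record each marked block by the pair $(b,M)$ of its author and outgoing medium. Unmarked blocks preserve the medium. Hence the next marked block $(b',M')$ has incoming medium $M$, and there are two cases.
\begin{itemize}
\item If $M=Q$, then $b'\in\partial Q$. The medium $M'$ is $*$, or a component $Q'\ne Q$ with $b'\in\partial Q'$, or $Q$ itself. The last option requires $b'$ to be excess for $Q$.
\item If $M=*$, then $b'$ is $b$ or a non-relaying neighbor of $b$. The medium $M'$ is $*$ or a component $Q'$ with $b'\in\partial Q'$.
\end{itemize}
In the first case, (ii) and (iii) bound the sum of $\phi(M')$ over all possible successors by
\[
Cd\bigl(|Q|(S+\sqrt L)+L+\sqrt L\,\phi(Q)\bigr).
\]
In the second case, (i) and (iv) bound it by $Cd(S+L)$. In both cases the sum is at most $X\phi(M)$, where $X=Cd(S+\sqrt L)$.

By induction, there are at most $C_0X^k$ possible author sequences of $k$ successive marked blocks, with $C_0$ independent of $k$. Each has weight $n^{-k}$, so Lemma~\ref{lem:count} gives $\nu_M\le eX/n$.

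All blocks of one group form a feasible chain, so (ii) gives $g\ge dL/(8n)$. Together with Step~1, this proves the stated bound on $\E g$. It also gives $\nu_M/g\le C(S+\sqrt L)/L$. Since $\nu_M/g\le1$ always,
\[
\E\frac{\nu_M}{g}\le C\Bigl(\frac{\E S}{s}+\frac1{\sqrt s}\Bigr)+\frac2n
\le\frac{C\eps}{\sqrt W}+\frac2n .
\]
The constant $C$ does not depend on $W\ge1$. We choose $W$ so that the right side is at most $\eps'/4$ for large $n$.

Finally, $d\ge2$ gives $(d+\eps')(1-\eps')\le d(1-\eps'/2)$. By \eqref{eq:share},
\[
\E\frac{\nu_R}{g}\ge\frac{1-\eps'/4}{d+\eps'}>\frac{1-\eps'}{d}=\frac mn .
\]
This completes the proof.\hfill$\square$

\end{document}
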